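# A SHORT PROOF THAT THREE NOISY SOURCES CAN BE WORSE THAN ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baliga, Jain and Sharma gave conditions under which some class of computable functions can be identified in the limit from one noisy text, but not from three texts of which two obey a noise bound. Their proof builds an infinite family of self-referential programs with the operator recursion theorem.

The present paper proves their theorem, for all the parameter values they allow, by building one partial function for each opposing machine. The construction uses a single search and no recursion theorem. The same argument yields their separation for incomplete texts.

**Key words.** inductive inference, noisy data, multiple sources, anomalies, diagonalization.

**AMS subject classifications.** 68Q32, 68T05, 03D80

## 1. Introduction.

Consider a machine that reads the graph of a computable function, one pair at a time, and responds with conjectured programs. In Gold's model [6], the machine succeeds if its conjectures settle on a correct program. Case and Smith [4] studied final programs that may make a bounded number of errors. Inaccuracies in the data were studied by Osherson, Stob and Weinstein [7] and by Fulk and Jain [5], among others.

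Baliga, Jain and Sharma [2] gave the machine several streams of data, only a majority of which are guaranteed to be nearly accurate. Their main separation result [2, Theorem 5.4] shows that this can be a handicap, and bounds from below the number of errors it forces. Their proof is the only earlier one known to us. The present paper gives a simpler, self-contained proof.

Several ingredients are borrowed. From [2] we keep the three-valued code on a finite set, the three texts that conceal it, and the two programs that compromise between its values. Diagonalizing with a moving gap of undefined values is the method of the anomaly hierarchy theorem [4]. Recording the index of an opponent in the function that defeats it is a classical device; see [1] for examples, including a proof of Barzdin's separation theorem [3]. Repeating information infinitely often to protect it from noise is used in [2], following [5]. What is new is described in Section 4.

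Sections 2 and 3 fix notation and recall identification from one text. Section 4 recalls identification from three texts and compares the two proofs informally. Section 5 contains the statements and proofs.

## 2. Notation.

$N$ is the set of natural numbers, including $0$. We fix an acceptable programming system $\varphi$ [8], and write $\Phi_q(x)$ for the running time of program $q$ on input $x$. For partial functions, $\eta =^d \xi$ means that $\eta$ and $\xi$ differ on at most $d$ arguments. An undefined value differs from every number.

Functions are identified with their sequences of values. The length of a string $u$ is $|u|$, and $g[n]$ consists of the first $n$ terms of the sequence $g$. Juxtaposition is concatenation. In particular, for a partial function $\psi$, the function $u\psi$ has value $u(x)$ for $x<|u|$ and $\psi(x-|u|)$ otherwise. We write $y^t$ for $t$ copies of $y$, and $y^\infty$ for infinitely many.

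## 3. Preliminaries.

A *text* is an infinite sequence of pairs of natural numbers, and SEQ is the set of finite sequences of such pairs. The set of pairs occurring in a sequence $\sigma$ is $\mathrm{content}(\sigma)$.

**Definition 3.1.** [5, 7] A text is *$a$-noisy* for $f$ if its content is the graph of $f$ together with at most $a$ other pairs. It is *$a$-incomplete* for $f$ if its content is the graph of $f$ with at most $a$ pairs removed.

**Definition 3.2.** [5, 7] A total computable $\mathbf{L}:\mathrm{SEQ}\to N$ *$\mathbf{N}^a\mathbf{Ex}^b$-identifies* $f$ if, for every $a$-noisy text $T$ for $f$, the sequence $\mathbf{L}(T[n])$ converges to some $q$ with $\varphi_q=^b f$. A class of total computable functions belongs to $\mathbf{N}^a\mathbf{Ex}^b$ if one such $\mathbf{L}$ identifies all its members. Using incomplete texts instead gives $\mathbf{In}^a\mathbf{Ex}^b$.

## 4. Multiple Inaccurate Texts.

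**Definition 4.1.** [2] A total computable $\mathbf{M}:\mathrm{SEQ}^3\to N$ *$\mathbf{Mul}^2_3\mathbf{N}^c\mathbf{Ex}^d$-identifies* $f$ if, whenever at least two of the texts $T_1,T_2,T_3$ are $c$-noisy for $f$, there is a $q$ with $\varphi_q=^d f$ such that
$$\mathbf{M}(T_1[n_1],T_2[n_2],T_3[n_3])=q$$
for all sufficiently large $n_1,n_2,n_3$. The collections $\mathbf{Mul}^2_3\mathbf{N}^c\mathbf{Ex}^d$ and $\mathbf{Mul}^2_3\mathbf{In}^c\mathbf{Ex}^d$ are then defined as in Definition 3.2.

Let $\mathbf{M}_0,\mathbf{M}_1,\ldots$ be an effective list of all partial computable maps from $\mathrm{SEQ}^3$ to $N$.

We first describe the argument informally. A target function will consist of $r$ copies of a *color* $1$, $2$ or $3$, followed by a *tail*. One text with fewer than $2r$ spurious pairs cannot display all three colors in full. Three texts can conceal the color completely.

In [2], each stage of the diagonalization estimates three error counts, chooses a color and a gap size accordingly, starts a new self-referential program, and dovetails three processes. Two observations remove this machinery.

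- **One gap size suffices.** The two bounds on the number of errors combine into the single inequality (1) below. We challenge a conjecture only once it has been seen to be nearly right for color 3. It is then badly wrong for color 1 or for color 2, and the construction need not know which.
- **The color can be chosen afterwards.** Every value in the tail names the opposing machine. The successful learner can therefore repeat the construction and find the chosen color in the limit. No program has to be written into the function, so no self-reference is needed.

## 5. Results.

### 5.1. Noisy Texts.

In the theorem, $a$ and $b$ bound the noise and the errors for one text, and $c$ and $d$ do the same for three texts.

**Theorem 5.1.** [2, Theorem 5.4] *Let $a,b,c,d\in N$. Suppose that $r,\alpha\in N$ satisfy*
$$r-b\le\alpha\le\min(b,r),\qquad r\le c,\qquad 2r>a,\qquad d<\max\Bigl(b+\alpha-\frac r2,\; b+\frac\alpha3\Bigr).$$
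*Then $\mathbf{N}^a\mathbf{Ex}^b-\mathbf{Mul}^2_3\mathbf{N}^c\mathbf{Ex}^d\neq\emptyset$.*

For example, setting all six parameters to $1$ gives $\mathbf{N}^1\mathbf{Ex}^1\not\subseteq\mathbf{Mul}^2_3\mathbf{N}^1\mathbf{Ex}^1$. Further special cases appear in [2, Corollaries 5.5–5.8].

*Proof.* Raising $\alpha$ to $\min(b,r)$ preserves the hypotheses, so assume $\alpha=\min(b,r)$. Put $h=b+\alpha-r\ge0$. Then
$$d+\tfrac12\min(d,r)<b+\alpha=r+h. \tag{1}$$
This is clear if $d<b+\alpha-r/2$. Otherwise $b+\alpha-r/2\le d<b+\alpha/3$, which is impossible for $\alpha=r$. Hence $\alpha=b$ and $3d/2<2b=b+\alpha$, which gives (1).

Let $A=\{0,\ldots,r-1\}$. For a finite or infinite sequence $g$ of numbers and $i\in\{1,2,3\}$, let $T_i(g)$ list the set $A\times(\{1,2,3\}-\{i\})$ in lexicographic order, followed by $(r,g(0)),(r+1,g(1)),\ldots$. For a string $\tau$, put
$$G_e(\tau)=\mathbf{M}_e\bigl(T_1(\tau),T_2(\tau),T_3(\tau)\bigr).$$
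If $g$ is infinite and $k\in\{1,2,3\}$, then the two texts $T_i(g)$ with $i\ne k$ are $r$-noisy for $k^rg$. Since $r\le c$, we have:

> (2) If $\mathbf{M}_e$ $\mathbf{Mul}^2_3\mathbf{N}^c\mathbf{Ex}^d$-identifies $k^rg$, then $G_e(g[n])$ converges to some $q$ with $\varphi_q=^d k^rg$.

*The tail.* Say that $q$ is *confirmed at $s$* if at least $r-d$ points $x\in A$ satisfy $\Phi_q(x)\le s$ and $\varphi_q(x)=3$. This condition is decidable.

Given $e$, let $z=2e$. We enumerate a partial function $\psi_e$ with values in $\{z,z+1\}$. When Stage $s$ begins, the part defined so far is a string $\tau_s$. Start at Stage 0 with $\tau_0$ empty.

**Begin Stage $s$**

1. Compute $q_s=G_e(\tau_s)$.
2. If $q_s$ is not confirmed at $s$, let $\tau_{s+1}=\tau_s z$ and go to Step 4.
3. Leave a gap of $h$ undefined positions after $\tau_s$. For $t=1,2,\ldots$, do the following. Give $\psi_e$ the value $z$ at the $t$-th position after the gap. If some $w\in\{z,z+1\}^h$ satisfies $G_e(\tau_s w z^t)\ne q_s$, let $\tau_{s+1}=\tau_s w z^t$ for the first such $w$ and go to Step 4.
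4. Extend $\psi_e$ to $\tau_{s+1}$ and go to Stage $s+1$.

**End Stage $s$**

The function $\psi_e$ is partial computable uniformly in $e$, even if some call to $\mathbf{M}_e$ fails to halt. So there is a total computable $p$ with
$$\varphi_{p(e,j)}=j^\alpha\,3^{r-\alpha}\,\psi_e\qquad(j=1,2).$$

*The class.* For each total $\mathbf{M}_e$ we define a total computable $f_e$ that $\mathbf{M}_e$ does not identify.

*Case 1: Every stage ends.*

Then $\psi_e$ is total. Let $f_e=3^r\psi_e$, and suppose that $\mathbf{M}_e$ identifies $f_e$. By (2), the $q_s$ converge to some $q$ with $\varphi_q=^d f_e$. This $q$ is confirmed at all large $s$. Hence every late stage executes Step 3, which makes $q_{s+1}\ne q_s$, a contradiction.

In this case both $p(e,1)$ and $p(e,2)$ compute $f_e$ with exactly $\alpha\le b$ errors.

*Case 2: Stage $s$ begins and never ends.*

Then Step 3 runs forever, so $q=q_s$ was confirmed at $s$. Thus $\varphi_q$ takes a value in $\{1,2\}$ on at most $\min(d,r)$ points of $A$. Let $k_e$ be whichever of $1$ and $2$ it takes less often on $A$, choosing $1$ in a tie. Choose $w\in\{z,z+1\}^h$ with $w(i)\ne\varphi_q(r+|\tau_s|+i)$ for all $i<h$, and let
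$$f_e=(k_e)^r\,\tau_s\,w\,z^\infty .$$
This function is eventually constant, hence computable. Since the search in Step 3 never succeeds, $G_e(\tau_swz^t)=q$ for all $t\ge1$. But $q$ makes at least $r-\frac12\min(d,r)$ errors on $A$ and $h$ errors in the gap. By (1), that is more than $d$ errors. By (2), $\mathbf{M}_e$ does not identify $f_e$.

In this case $p(e,k_e)$ computes $f_e$ with exactly $(r-\alpha)+h=b$ errors.

Let $\mathcal{C}=\{f_e\mid \mathbf{M}_e\text{ is total}\}$. The two cases show that $\mathcal{C}\notin\mathbf{Mul}^2_3\mathbf{N}^c\mathbf{Ex}^d$.

*The learner.* Define a total computable $\kappa(e,n)$ as follows. Run the construction of $\psi_e$ for $n$ computation steps, and let $q$ be the last $q_s$ computed ($0$ if there is none). Return whichever of $1$ and $2$ occurs less often among the values $\varphi_q(x)$ with $x\in A$ and $\Phi_q(x)\le n$, choosing $1$ in a tie. In Case 2, $\kappa(e,n)$ converges to $k_e$.

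On empty input, $\mathbf{L}$ outputs $0$. On any other input $\sigma$, it finds the lexicographically greatest pair $(x,y)$ in $\sigma$ and computes
$$e'=\lfloor y/2\rfloor,\qquad K=\{j\in\{1,2\}\mid A\times\{j\}\subseteq\mathrm{content}(\sigma)\}.$$
It then outputs $p(e',j)$, where
$$j=\begin{cases}\kappa(e',|\sigma|), & \text{if } K=\{1,2\};\\ 2, & \text{if } K=\{2\};\\ 1, & \text{otherwise.}\end{cases}$$

Run $\mathbf{L}$ on an $a$-noisy text for $f_e\in\mathcal{C}$. Only finitely many pairs are spurious, and $f_e(x)\in\{2e,2e+1\}$ for all $x\ge r$. So eventually $e'=e$. The set $K$ only grows, so it stabilizes.

In Case 1, $K=\{1,2\}$ would require $2r>a$ spurious pairs. Hence $\mathbf{L}$ converges to $p(e,1)$ or to $p(e,2)$. In Case 2, the final $K$ is $\{k_e\}$ or $\{1,2\}$, and either way $\mathbf{L}$ converges to $p(e,k_e)$. In both cases the final program makes at most $b$ errors. Thus $\mathcal{C}\in\mathbf{N}^a\mathbf{Ex}^b$. □

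### 5.2. Incomplete Texts.

The separation for incomplete texts is proved in [2] by a second construction of similar length to the first. It also follows from the argument above, once the constant strings $k^r$ are replaced by a variant of the code used in [2] for missing data.

**Theorem 5.2.** [2, Theorem 5.15] *Let $b,c\in N$ with $b\ge c>1$. Then*
$$\mathbf{In}^{\lfloor 3c/2\rfloor-1}\mathbf{Ex}^b-\mathbf{Mul}^2_3\mathbf{In}^c\mathbf{Ex}^{b+\lceil c/2\rceil-1}\ne\emptyset .$$

*Proof.* Put $m=\lfloor c/2\rfloor$, $r=c+m=\lfloor 3c/2\rfloor$, $h=b$ and $d=b+\lceil c/2\rceil-1$. Split $A=\{0,\ldots,r-1\}$ into sets $A_1,A_2,A_3$ of size $m$ and a set $A_4$ of size $c-2m$. For $k\in\{1,2,3\}$, let $u_k$ be the string of length $r$ that equals $1$ on $A_k$, $k$ on $A_4$, and $0$ elsewhere. Any two of these strings differ at exactly $c$ points, and there is no point at which all three agree.

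Let $T_i(g)$ now list $A_i\times\{0\}$, followed by $(r,g(0)),(r+1,g(1)),\ldots$. For infinite $g$ and $i\neq k$, this text is $c$-incomplete for $u_kg$. So (2) holds for incomplete texts, with $u_k$ in place of $k^r$. Construct $\psi_e$ as before, omitting Step 2, and let $\varphi_{p(e,j)}=u_j\psi_e$. Suppose $\mathbf{M}_e$ is total.

In Case 1, let $f_e=u_3\psi_e$. Since $q_{s+1}\ne q_s$ for all $s$, $\mathbf{M}_e$ fails on $f_e$. Both $p(e,1)$ and $p(e,2)$ make $c\le b$ errors.

In Case 2, choose $k_e\in\{1,2\}$ to minimize the number of points of $A$ at which $\varphi_q$ agrees with $u_{k_e}$, choosing $1$ in a tie. Since $u_1$ and $u_2$ differ at $c$ points, $\varphi_q$ differs from $u_{k_e}$ at $\lceil c/2\rceil$ or more points of $A$. Choose $w$ as before and let $f_e=u_{k_e}\tau_swz^\infty$. Then $q$ makes at least $\lceil c/2\rceil+b>d$ errors, so $\mathbf{M}_e$ fails on $f_e$. The program $p(e,k_e)$ makes $b$ errors. As before, counting only the agreements found within $n$ steps gives a total computable $\kappa(e,n)$ that converges to $k_e$.

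Use the same learner, except that $K$ is now the set of $j\in\{1,2\}$ such that $y=u_j(x)$ for every $(x,y)\in\mathrm{content}(\sigma)$ with $x\in A$. On an $(r-1)$-incomplete text for $f_e$, eventually $e'=e$. The set $K$ only shrinks, so it stabilizes. In Case 1 the text contains some pair $(x,u_3(x))$ with $x\in A$, so the final $K$ is not $\{1,2\}$, and $\mathbf{L}$ converges to $p(e,1)$ or to $p(e,2)$. In Case 2 we always have $k_e\in K$, so $\mathbf{L}$ converges to $p(e,k_e)$. Hence $\{f_e\mid\mathbf{M}_e\text{ is total}\}$ witnesses the separation. □

## 6. Conclusion.

Both diagonalization theorems of [2] follow from one construction with a gap of fixed size. The choice between colors 1 and 2 is made only after the construction has stalled, and the learner with one text recovers that choice in the limit.

The proof also explains the two bounds on $d$ in Theorem 5.1. A confirmed program outputs the colors 1 and 2 on at most $r$ points of $A$, and also on at most $d$ points. The two bounds correspond to these two estimates.
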